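# PROJECTIVE SHAPES FROM PARTIAL VIEWS

Claude

*Autonomous unpublished manuscript*

We study when the projective shape of $k$ generic landmarks in $m$ dimensions is determined by the shapes of given subsets, called views. For every $m$, we show that it is determined up to finitely many possibilities if and only if a counting condition on the views holds. This proves a conjecture of Fink, Nabijou and Silversmith. For $m=1$, we classify all systems of $k-3$ cross-ratios that determine a generic shape uniquely, answering a question of Brakensiek, Eur, Larson and Li. For every $m$, we show that a generic shape is unique if every division of the views into two groups leaves at least $2m+4$ landmarks common to both, and that this number is best possible. We also give a necessary and sufficient condition for uniqueness when no landmark occurs in more than two views.

## 1. Introduction

A photograph of a planar scene records the landmarks in its field of view up to a projective transformation. Similarly, a pair of uncalibrated photographs of a spatial scene generically gives the projective shape of the landmarks visible in both, provided there are enough of them. A large or partly hidden scene has to be covered by several such views. We then know the shapes of overlapping subconfigurations, and we wish to know the shape of the whole.

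Mardia and Patrangenaru [13] identified projective shape space with $(\mathbb RP^m)^q$, $q=k-m-2$, by registering the landmarks on a frame of $m+2$ of them. Each of their $q$ axes is the shape of $m+3$ landmarks, namely the frame and one other point. Thus their representation solves our problem when all the views contain a common frame. In general no two views need share a frame. It is then natural to ask which other families of subconfigurations give local or global coordinates on shape space.

For affine shape the corresponding problem is linear and well understood; see Whiteley [17] and Gortler, Gotsman, Liu and Thurston [8], who also mention the projective version. For projective shape on the line, local coordinate systems were characterized by Jordán and Kaszanitzky [9] and by Brakensiek, Eur, Larson and Li [1]. Fink, Nabijou and Silversmith [5] studied the number of solutions in higher dimensions, and conjectured a criterion for it to be nonzero (their Conjecture 1.8).

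Less is known about uniqueness, even on the line. The number of solutions can be computed recursively [1, 6, 7], and it is at most one when all the cross-ratios involve a common landmark [2]. The problem of deciding when it equals one is posed in [1], where the authors report having no conjecture even for cross-ratios.

The paper is arranged as follows. Section 2 introduces patterns of views. In Section 3 we find, in every dimension, how many shape parameters a pattern determines (Theorem 3.1), and deduce the conjecture of [5]. In Section 4 we classify the global cross-ratio coordinate systems (Theorem 4.1): each is a composition of systems having a common landmark. Section 5 gives two uniqueness theorems valid in every dimension, and Section 6 contains examples and a consequence for inference. Section 7 compares projective with affine shape and states what remains open.

## 2. Patterns of views

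Throughout, $t=m+2$ is the size of a frame and $q=k-t$. For a set $S$ of at least $t$ labels, let $X(S)$ be the space of projective shapes of configurations $(p_i)_{i\in S}$ in $\mathbb CP^m$ in which any $m+1$ points are independent. Registration on a frame identifies $X(S)$ with a Zariski open subset of $(\mathbb CP^m)^{|S|-t}$. Put $X=X(\{1,\dots,k\})$. Its real points form a dense open subset of the space $P\Sigma_m^k$ of [13].

DEFINITION 2.1. A *pattern* $H=(S_1,\dots,S_n)$ is a family of subsets, called *views*, which cover $\{1,\dots,k\}$ and have at least $t$ elements each. Its *data map*
$$\Phi_H:X\to X(S_1)\times\cdots\times X(S_n)$$
sends a shape to the shapes of the views. The pattern is *rigid* if the fiber through a generic shape is finite, and *identifiable* if that fiber is a single point. It is *ambiguous* if every shape in some nonempty open set of real shapes has the same data as a different real shape.

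An identifiable pattern determines almost every real shape, by rational formulas. In particular it is not ambiguous.

Write $[n]=\{1,\dots,n\}$ and $V_i=\{j:i\in S_j\}$. Landmark $i$ is *private* if $|V_i|=1$ and *common* if $V_i=[n]$. For nonempty $J\subseteq[n]$, put $S_J=\bigcup_{j\in J}S_j$ and define the *excess*
$$e(J)=\sum_{j\in J}(|S_j|-t)-(|S_J|-t).$$
If $I\cap J\ne\emptyset$, then
$$e(I\cup J)+e(I\cap J)=e(I)+e(J)+|(S_I\cap S_J)\setminus S_{I\cap J}|. \tag{2.1}$$

DEFINITION 2.2. A pattern is *tight* if $e(J)\le0$ for all nonempty $J$ and $e([n])=0$. A tight pattern is *irreducible* if $e(J)\le-1$ whenever $1<|J|<n$. When $e([n])=0$, the source and target of $\Phi_H$ have equal dimensions, and the *degree* $d(H)$ is the number of preimages of a generic point of the target.

In a tight pattern we call a subfamily $J$ tight if $e(J)=0$. By (2.1), the union of two intersecting tight subfamilies is tight. For a tight $J$, let $H|J$ consist of the views in $J$, and let $H/J$ be obtained from $H$ by replacing these views with the single view $S_J$. Excesses are unchanged by these operations, so both patterns are tight. Since $\Phi_H=(\Phi_{H|J}\times\mathrm{id})\circ\Phi_{H/J}$,
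$$d(H)=d(H|J)\,d(H/J). \tag{2.2}$$
Repeating this step with $1<|J|<n$ decomposes $H$ into irreducible patterns, which we call its *factors*. The results below hold for any such decomposition.

REMARK 2.1. Let $H$ be irreducible with $n\ge3$. Considering subfamilies of sizes $2$ and $n-1$ shows that two views share at most $t-1$ landmarks, and that each view has at least $t+1$ nonprivate landmarks. Deleting a private landmark changes neither the excesses nor the degree, since its position relative to a frame in its view is a free coordinate on both sides of $\Phi_H$.

## 3. Rigidity and local coordinates

THEOREM 3.1. *For every $m\ge1$ and every pattern $H$, the generic rank of $d\Phi_H$ is $m\rho$, where*
$$\rho=\min_{\mathcal P}\sum_{J\in\mathcal P}(|S_J|-t) \tag{3.1}$$
*and $\mathcal P$ ranges over the partitions of $[n]$. In particular, $H$ is rigid if and only if*
$$\sum_{i=1}^k(r_i(\mathcal P)-1)\ge t(|\mathcal P|-1)\quad\text{for every }\mathcal P, \tag{3.2}$$
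*where $r_i(\mathcal P)$ is the number of parts $J$ with $i\in S_J$.*

We place the landmarks on a rational normal curve, where the linearized problem separates into $m$ copies of a polynomial interpolation problem. That problem is then treated by the argument used for $m=1$ in [1].

We need two known results. Call a family $\mathcal F$ of $(t+1)$-subsets of $\{1,\dots,k\}$ *sparse* if $|\bigcup\mathcal F'|\ge|\mathcal F'|+t$ for every nonempty $\mathcal F'\subseteq\mathcal F$.

(A) *The sparse families are the independent sets of a matroid. The rank of a family $\mathcal F$ is the minimum of $\sum_l(|\bigcup\mathcal F_l|-t)$ over its partitions into nonempty subfamilies $\mathcal F_l$* (Edmonds [4]). The whole matroid has rank $q$, since the $q$ sets containing a fixed frame form a sparse family.

(B) *If $T_1,\dots,T_q$ is sparse, the polynomials $P_{T_j}(x)=\prod_{i\notin T_j}(x-z_i)$ are linearly independent for generic $z_1,\dots,z_k$.* This is the GM-MDS theorem of Lovett [11] and Yildiz and Hassibi [18].

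PROOF OF THEOREM 3.1. For each $\mathcal P$, the map $\Phi_H$ factors through $\prod_{J\in\mathcal P}X(S_J)$. Its rank is therefore at most $m\rho$, and it suffices to find one configuration at which the rank is at least $m\rho$.

Let $\nu(z)=(1,z,\dots,z^m)^T$, and take $p_i=[\nu(z_i)]$ with generic $z_i$. Any $m+1$ of these points are independent. Identify the tangent space $\mathbb C^{m+1}/\mathbb C\nu(z)$ with $\mathbb C^m$ by
$$(y_0,\dots,y_m)\mapsto(y_r-zy_{r-1})_{r=1}^m.$$
An $(m+1)\times(m+1)$ matrix $A$ corresponds to the components $A_0(z),\dots,A_m(z)$ of $A\nu(z)$, which are arbitrary polynomials of degree at most $m$. The infinitesimal projective transformation $A$ gives the point $[\nu(z)]$ the velocity
$$f_r(z)=A_r(z)-zA_{r-1}(z),\qquad r=1,\dots,m.$$
Each $f_r$ has degree less than $t$. If they all vanish, then $A_r=z^rA_0$, so $A_0$ is constant and $A$ is scalar. Since $(m+1)^2-1=mt$, every $m$-tuple of polynomials of degree less than $t$ arises in this way. (This is the classical splitting of the tangent bundle along the curve.)

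Velocities of the landmarks preserve the shape of a view to first order exactly when, on that view, they come from some matrix $A$. Hence the velocities that preserve all the data form $W^m$, where $W$ consists of those $u\in\mathbb C^k$ that can be interpolated on each $S_j$, at the nodes $z_i$, by a polynomial of degree less than $t$. Thus
$$\operatorname{rank}d\Phi_H=m(k-\dim W). \tag{3.3}$$

Let $\mathcal F$ be the family of all $(t+1)$-sets contained in a view. For $T\in\mathcal F$, the divided difference
$$\sum_{i\in T}\frac{u_i}{\prod_{l\in T\setminus i}(z_i-z_l)}=\sum_{i=1}^k\frac{u_iP_T(z_i)}{\prod_{l\ne i}(z_i-z_l)}$$
vanishes on $W$. A sparse subfamily of $\mathcal F$ extends to a sparse family of size $q$. Since $\deg P_T<k$, its divided differences are independent by (B). Therefore $k-\dim W$ is at least the rank of $\mathcal F$.

Choose a minimizing partition in (A) with the fewest parts. The unions of two different parts share fewer than $t$ landmarks, since otherwise the parts could be merged. Any two $(t+1)$-subsets of a view are joined by a sequence of such subsets in which consecutive terms share $t$ elements, so they lie in the same part. We thus obtain a partition of the views with the same sum, views of size $t$ being left as singletons. Hence the rank of $\mathcal F$ is at least $\rho$, and (3.3) gives the rank formula.

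Finally, rigidity means $\rho=k-t$. This is (3.2), because $\sum_{J\in\mathcal P}|S_J|=\sum_ir_i(\mathcal P)$. □

The map $\Phi_H$ is dominant exactly when the partition into singletons attains (3.1), that is, when $e(J)\le0$ for all $J$. In particular, every tight pattern has positive degree. We also obtain Conjecture 1.8 of [5].

COROLLARY 3.1. *The shapes of $q$ views of size $m+3$ are local coordinates at a generic shape, or equivalently $d(H)>0$, if and only if*
$$|S_J|\ge|J|+m+2\quad\text{for every nonempty }J.$$

Theorem 3.1 also gives a short proof of the dimension reduction in [5], Theorem B, which we need in the following form.

PROPOSITION 3.1. *Let $H$ be tight with a common landmark $o$. If $m=1$, then $d(H)=1$. If $m\ge2$, the pattern $H^\circ$ obtained by deleting $o$ is tight in dimension $m-1$, and $d(H)=d(H^\circ)$. Moreover, $H$ is ambiguous if $H^\circ$ is.*

PROOF. Deleting $o$ and lowering $t$ by one preserves all excesses. Project the configuration from $p_o$. Let $Y$ be the space of pairs consisting of a projected shape and data for $H$ compatible with it; when $m=1$, projected shape spaces are taken to be points. Over each projected shape, $Y$ is an open subset of $\prod_j\mathbb CP^{|S_j|-t}$. So $Y$ is irreducible of dimension $mq$.

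The map $\Phi_H$ factors through $Y$, so $X\to Y$ is generically finite, and hence dominant, by Theorem 3.1. To describe a fiber, write $p_o=[0:1]$ and $p_i=[v_i:h_i]$ with the $v_i$ fixed. Prescribing the shape of view $j$ requires
$$h_i=c_jh_i^{(j)}+\ell_j(v_i),\qquad i\in S_j\setminus o,$$
where $h^{(j)}$ is given, $c_j\ne0$ and $\ell_j$ is a linear form. The admissible $h$ form a Zariski open subset of a linear space. A nonempty finite fiber is therefore one point, and $X\to Y$ is birational over $\mathbb R$. The remaining map from $Y$ to the data has the same fibers as $\Phi_{H^\circ}$, which proves the assertions. □

## 4. Global cross-ratio coordinates

In this section $m=1$ and $t=3$, unless stated otherwise. The shape of a view of size four is its cross-ratio.

THEOREM 4.1. *Let $m=1$ and let $H$ be tight.*

(a) *$d(H)=1$ if and only if each factor of $H$ has a common landmark.*

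(b) *There is a nonempty open set of real data for which all $d(H)$ solutions are real. Thus $H$ is ambiguous whenever the condition in* (a) *fails.*

The proof uses a count of trees. A *metric tree* on $S$ has leaves labelled by $S$, no vertices of degree two, and positive lengths on its internal edges. Two leaves adjacent to the same vertex form a *cherry*.

A trivalent metric tree $\tau$ on all the landmarks restricts to one on each view, by taking the spanned subtree and suppressing vertices of degree two. If $x$ is the vector of internal lengths of $\tau$, the internal lengths of the restrictions form a vector $A_\tau x$. The entry of $A_\tau$ is one when an edge of $\tau$ induces on $S_j$ the same split as the given edge of the restriction, and zero otherwise. For a tight pattern, $A_\tau$ is a $q\times q$ matrix.

(C) *Let $H$ be tight. Prescribe a trivalent tree on each view, with lengths outside a certain finite union of hyperplanes. Then only finitely many metric trees $\tau$ have these restrictions. They are trivalent, their matrices are nonsingular, and*
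$$d(H)=\sum_\tau|\det A_\tau|.$$

This is the Sturmfels–Tevelev formula [15], Theorem 1.1, applied to $\Phi_H$. Here the tropicalization of $X(S)=M_{0,S}$ is the space of metric trees, with multiplicities one and lattices given by integer lengths; see [12], Section 6.4, and also [7].

*Uncrossing two landmarks.* Suppose that $H$ is irreducible, $n\ge3$, and no landmark is private. Say that $a$ and $b$ *cross* if $K=V_a\cap V_b$, $V_a\setminus K$ and $V_b\setminus K$ are all nonempty. For $j\in K$ put $R_j=S_j\setminus\{a,b\}$. By Remark 2.1, these sets are disjoint and have at least two elements each.

Let $H'$ be obtained by replacing $b$ with $a$ in the views of $V_b\setminus K$. Related operations occur in the proofs of (B). The excess in $H'$ is
$$e'(J)=\begin{cases}e(J)+1,&\text{if }J\text{ meets }V_a\text{ and }V_b\text{ but not }K,\\ e(J),&\text{otherwise.}\end{cases} \tag{4.1}$$
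In the first case $1<|J|<n$, so $H'$ is tight.

Call $T\subseteq[n]$ a *twin family* for $a,b$ if $e(T)=-1$, both $T\cap K$ and $T\setminus K$ are nonempty, and no view of $T\setminus K$ contains $a$ or $b$.

LEMMA 4.1. *Under these assumptions, $d(H')\le d(H)$. If there is no twin family for $a,b$, then $d(H)\ge2$.*

PROOF. Identify tree data for $H$ and $H'$ by renaming $b$ as $a$ where necessary. Choose generic data in which $a,b$ form a cherry in every view of $K$. In such a view, call the edge separating $\{a,b\}$ from $R_j$ the *stem*. Add a large number $L$ to all the stem lengths, avoiding the finitely many values at which genericity fails.

We claim that $a,b$ form a cherry in every solution tree for $H'$. For $K_0\subseteq K$, let $\mathbf 1_{K_0}$ be the indicator of the stem rows of the views in $K_0$. For a fixed tree type with nonsingular matrix $A$, the lengths are $x+Lw$, where $Aw=\mathbf 1_K$. There are finitely many types, so for large $L$ only types with $w\ge0$ occur.

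Suppose that $a,b$ do not form a cherry in such a tree. At the vertex adjacent to $b$, let $f'$ be the edge leading toward $a$; it is internal. Let $f$ be the third edge, and let $D$ be the set of leaves beyond $f$. Each $R_j$ is contained in $D$ or disjoint from it. Put $K_D=\{j\in K:R_j\subseteq D\}$.

In $H'$, views outside $K$ do not contain $b$, so $f$ and $f'$ induce the same split on them. On views in $K$, the edge $f'$ induces no internal edge, while $f$ induces the stem if $j\in K_D$ and no internal edge otherwise. Writing $\delta_f$ for the unit vector of $f$, taken to be zero if $f$ is pendant, we obtain
$$A(\delta_f-\delta_{f'})=\mathbf 1_{K_D}.$$
Let $w_D$ be the part of $w$ supported on $f$ and the edges beyond it. Since $w\ge0$, edges in its support contribute only to stem rows. The edges inducing the stem of $j$ all lie in this subtree if $j\in K_D$, and none does otherwise. Hence $Aw_D=\mathbf 1_{K_D}$ as well. The vector $\delta_f-\delta_{f'}-w_D$ is nonzero at $f'$ and is annihilated by $A$. This contradiction proves the claim.

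A tree with cherry $a,b$ has the same restrictions and the same matrix for $H$ as for $H'$. Thus (C) gives $d(H)\ge d(H')$. Since $d(H')>0$, our data have at least one solution for $H$ with this cherry.

Now suppose there is no twin family. A view $l\notin K$ contains at most one element of each $R_j$; otherwise it would avoid $a,b$ by Remark 2.1, and $\{j,l\}$ would be a twin family. Form $H''$ by deleting the views in $K$ and identifying each $R_j$ to one landmark $r_j$. The landmarks $a$, $b$ and all the $r_j$ still occur in $H''$.

We check that $H''$ is tight. For a nonempty $J$ disjoint from $K$, let $K_J=\{j\in K:R_j\cap S_J\ne\emptyset\}$. If $K_J$ is empty, then $e''(J)=e(J)$. Otherwise
$$e''(J)=e(J)+\sum_{j\in K_J}(|R_j\cap S_J|-1)=e(J\cup K_J)+|\{a,b\}\setminus S_J|.$$
For $J=[n]\setminus K$ this is zero. For any other such $J$ we have $e(J\cup K_J)\le-1$, so a positive value would make $J\cup K_J$ a twin family.

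Hence $d(H'')>0$. We may assume that the data on the views outside $K$ were chosen generic for $H''$, so they have a solution tree $\tau''$. In it $a,b$ do not form a cherry: no view of $H''$ contains both, so the edge leading to such a cherry would give a zero column.

At each leaf $r_j$, graft the subtree on $R_j$ prescribed by view $j$. For large $L$, the new connecting edge can be given the positive length that produces the prescribed stem. The restrictions to the other views are unchanged. This is a solution for $H$ without the cherry $a,b$, so $d(H)\ge2$. □

PROOF OF THEOREM 4.1. (a) By (2.2) and Proposition 3.1, it suffices to show that an irreducible pattern of degree one has a common landmark. Choose a counterexample with $n$ least, then $k$ least, and then $\sum_i|V_i|^2$ greatest. We have $n\ge3$, and by Remark 2.1 no landmark is private.

Let $a,b$ cross. By Lemma 4.1, $d(H')=1$ and a twin family exists. By (4.1), the tight subfamilies $J$ of $H'$ with $1<|J|<n$ are those that have $e(J)=-1$ and meet $V_a$ and $V_b$ but not $K$. Call the maximal ones *blocks*. Blocks are disjoint, since the union of two intersecting ones is tight and still misses $K$.

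Replace each block of $H'$ by a single view. The resulting pattern $H^*$ is irreducible, and has degree one by (2.2). Either it has fewer views than $H$, or it equals $H'$ and has a larger value of $\sum_i|V_i|^2$. Therefore $H^*$ has a common landmark. This is not $b$, which occurs only in the views of $K$.

*Step 1. If $a$ is common in $H^*$, then $K$ consists of a single view, of size four.*

Take a twin family $T$ and $l\in T\setminus K$. View $l$ does not contain $a$ in $H'$, so it belongs to a block $B$. In $H$, both $a$ and $b$ lie in $S_T\cap S_B$, and neither lies in $S_{T\cap B}$. The right side of (2.1) for $T$ and $B$ is thus nonnegative, while both terms on the left are nonpositive. By irreducibility,
$$T\cap B=\{l\},\qquad T\cup B=[n],\qquad S_T\cap S_B=S_l\cup\{a,b\}.$$
Any other view of $T\setminus K$ would lie in a second block. That block would be contained in $T$, which is impossible because blocks meet $V_a\setminus K$. Hence $T=K\cup\{l\}$.

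Every landmark of $R_j$ occurs in a view outside $K$, and so lies in $S_B$. It follows that $R_j\subseteq S_l$, and $|R_j|=2$ by Remark 2.1. Then $-1=e(T)=|K|-2$, as required.

*Step 2. Call two landmarks linked if they occur together in at least two views. If $a,b$ are linked, one of $V_a,V_b$ contains the other.*

Otherwise they cross, with $|K|\ge2$. Two views of $K$ share only $a$ and $b$, so the common landmark of $H^*$ is $a$. This contradicts Step 1.

Since two views share at most two landmarks, we also have:
$$\text{if }u\ne v\text{ and }V_u\subseteq V_v,\text{ then }u\text{ is linked to }v\text{ and to no other landmark.} \tag{4.2}$$
In particular, no three landmarks are pairwise linked.

*Step 3. Every view $j$ contains a landmark $o_j$ such that $V_u\subseteq V_{o_j}$ for all $u\in S_j$.*

An unlinked pair $a,b\in S_j$ crosses, with $K=\{j\}$.

Suppose first that $|S_j|=4$. A twin family $T$ for $a,b$ satisfies
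$$-1=e(T)=e(T\setminus j)+|R_j\cap S_{T\setminus j}|-3.$$
Hence $e(T\setminus j)=0$, and $T\setminus j$ is a single view containing $R_j$. So the complement in $S_j$ of an unlinked pair is linked. Choosing a linked pair from each of the three pairings of $S_j$ gives a triangle or a star, and a triangle is excluded. By Step 2 and (4.2), the center of the star is the required landmark.

Suppose next that $|S_j|\ge5$, and take an unlinked pair $a,b\in S_j$. By Step 1, a common landmark $x$ of $H^*$ lies in $S_j\setminus\{a,b\}$. Since $e([n]\setminus j)=3-|S_j|\le-2$, the other views do not form a block. Thus $H^*$ has at least three views, and any two of them share at most two landmarks.

Each block shares $a$ and $x$ with view $j$, so it contains no $u\in S_j\setminus\{a,b,x\}$. Every view containing such a $u$ is therefore itself a view of $H^*$, and contains $x$. We have shown that
$$V_u\subseteq V_x\quad\text{for all }u\in S_j\setminus\{a,b,x\}. \tag{4.3}$$

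If $a,x$ were unlinked, the same argument would give $x'\in S_j\setminus\{a,x\}$ with $V_u\subseteq V_{x'}$ for $u\in S_j\setminus\{a,x,x'\}$. A landmark $u\in S_j\setminus\{a,b,x,x'\}$ would then contradict (4.2). So $a,x$ are linked. By (4.3), $x$ is also linked to other landmarks, so Step 2 and (4.2) give $V_a\subseteq V_x$. Likewise $V_b\subseteq V_x$, and we take $o_j=x$.

*Step 4.* If views $j$ and $l$ share a landmark, Step 3 gives $o_j\in S_l$ and $o_l\in S_j$, and then $V_{o_j}=V_{o_l}$. The views are connected through their overlaps, since a division into two groups with no shared landmark would give $e([n])\le-3$. Hence all the sets $V_{o_j}$ coincide. As $j\in V_{o_j}$, they equal $[n]$. This contradiction proves (a).

(b) Register each view on three of its landmarks. This replaces the data birationally by $q$ cross-ratios $y_1,\dots,y_q$. In (C), prescribe for the $j$th cross-ratio the split at which $y_j=0$, with generic lengths satisfying $\lambda_j>q\lambda_{j-1}$; compare [1], Corollary 3.3.

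In a solution tree, an edge contributing to one of the first $q-1$ rows has length at most $\lambda_{q-1}$. Some edge therefore contributes to row $q$ alone. Deleting that row and column and repeating shows that $|\det A_\tau|=1$. Thus there are exactly $d(H)$ solution trees.

Near the real point of $\overline M_{0,k}$ corresponding to $\tau$, there are real coordinates $u_f$ defining the boundary divisors, in which
$$y_j=c_j(u)\prod_fu_f^{(A_\tau)_{jf}},\qquad c_j(0)\ne0.$$
Since $A_\tau$ is unimodular, the real functions $c_j$ can be absorbed into the coordinates. For small $\varepsilon>0$, the data $y_j=\varepsilon^{\lambda_j}$ then have the regular real solution $u_f=\varepsilon^{x_f}$, where $x_f$ is the length of $f$. Different trees give different solutions, and these persist under small changes of the data. □

Proposition 3.1 and (2.2) now give the following.

COROLLARY 4.1. *Let $H$ be tight in dimension $m\ge1$. If every factor has at least $m$ common landmarks, then $d(H)=1$. If some factor has exactly $m-1$ common landmarks, then $d(H)\ge2$.*

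REMARK 4.1. Theorem 4.1 also decides when a general Kapranov degree equals one, which is the full question of [1]. Such a degree counts configurations satisfying $q$ generic conditions of the following form: when a specified landmark $o$ is placed at infinity, $x_s$ is a prescribed affine combination of $x_1,\dots,x_{s-1}$.

For each condition introduce new landmarks $w_2,\dots,w_{s-2}$, put $w_1=x_1$ and $w_{s-1}=x_s$, and take the views
$$\{o,w_{r-1},x_r,w_r\},\qquad r=2,\dots,s-1.$$
Their cross-ratios impose $w_r=(1-\theta_r)w_{r-1}+\theta_rx_r$. This determines the new landmarks and reproduces a generic condition of the original form. The Kapranov degree is therefore the degree of the resulting pattern, or zero if some landmark occurs in no condition.

## 5. Uniqueness in any dimension

We now allow any $m\ge1$ and do not assume tightness. Fix a configuration $p$ whose affine coordinates are algebraically independent over $\mathbb Q$. If $p'$ has the same data, there are projective transformations $g_j$ with $p_i'=g_jp_i$ for $i\in S_j$. Identifiability means that the $g_j$ must all coincide.

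The following lemma adapts an argument used for Euclidean rigidity; see [16].

LEMMA 5.1. *If the pattern $(S_j\setminus a)_{j\in J}$ is rigid, then $g_j=g_l$ for all $j,l\in J\cap V_a$.*

PROOF. Let $F$ be the field generated by the coordinates of the landmarks other than $a$. By rigidity, the shape of $p'$ on $S_J\setminus a$ belongs to a finite set defined over $F$. Hence $g_l^{-1}g_j$ is defined over the algebraic closure of $F$. It fixes $p_a$, which is generic over that field, so it is the identity. □

Our first result is a projective counterpart of the Lovász–Yemini theorem [10].

THEOREM 5.1. *Suppose that for every division of the views into two nonempty groups, at least $2m+4$ landmarks are seen by both groups. Then $H$ is identifiable. With $2m+3$ in place of $2m+4$, the pattern need not even be rigid.*

PROOF. Merge views having equal $g_j$; this preserves the hypothesis. Suppose that $n\ge2$ views remain, with distinct $g_j$. For a subfamily $J$, put
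$$c(J)=\sum_{i\in S_J}(|V_i\cap J|-1).$$
We first show that
$$c(J)\le(t+1)(|J|-1). \tag{5.1}$$
Take a minimal $J$ violating this. For each partition $\mathcal P$ of $J$ with at least two parts,
$$\sum_{i\in S_J}(r_i(\mathcal P)-1)=c(J)-\sum_{I\in\mathcal P}c(I)\ge(t+1)(|\mathcal P|-1).$$
Deleting a landmark lowers the left side by at most $|\mathcal P|-1$. So $J$ satisfies (3.2) after any one deletion; note that (3.2) also ensures that each view retains $t$ landmarks. Applying Lemma 5.1 to a landmark shared within $J$ gives a contradiction.

Next choose a partition $\mathcal P_0$ minimizing (3.1), with as many parts as possible. Comparison with the one-part partition gives
$$\sum_i(r_i(\mathcal P_0)-1)\le t(|\mathcal P_0|-1). \tag{5.2}$$
Each part $J$ satisfies (3.2) strictly for all its nontrivial partitions. It would thus remain rigid after deletion of a landmark lying in exactly two of its views. By Lemma 5.1 there is no such landmark.

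For $r\ge3$ we have $r\le\frac32(r-1)$. Also, if a nonprivate landmark $i$ occurs exactly once in some part, then $r_i(\mathcal P_0)\ge2$, so it occurs exactly once in at most $2(r_i(\mathcal P_0)-1)$ parts. Using (5.1), (5.2) and $t\ge3$, we obtain
$$\sum_{i:|V_i|\ge2}|V_i|\le\tfrac32(t+1)(n-|\mathcal P_0|)+2t(|\mathcal P_0|-1)\le2t(n-1).$$
But each view shares at least $2t$ landmarks with the others, so the left side is at least $2tn$. This proves the first assertion.

For the second, take the vertices of the complete bipartite graph $K_{2t-1,2t-1}$ as views and its edges as landmarks. Every cut has at least $2t-1$ edges. The partition into singletons violates (3.2), since $(2t-1)^2<t(4t-3)$. □

*Pairwise matches.* Suppose each landmark occurs in at most two views. Let $\Gamma$ be the multigraph with the views as vertices and the nonprivate landmarks as edges. Then $e(J)$ is the number of edges within $J$, minus $t(|J|-1)$.

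Call an edge $a$ *contractible* if it is one of $t$ parallel edges, or if both its ends lie in a subgraph of $\Gamma-a$ that has $t$ edge-disjoint spanning trees. Loops are discarded after a contraction. For the corresponding Euclidean problem with bodies and bars, see [3].

THEOREM 5.2. *Let $m\ge1$, and suppose each landmark occurs in at most two views. If $\Gamma$ can be reduced to one vertex by successively contracting contractible edges, then $H$ is identifiable. Otherwise $H$ is ambiguous.*

We use Nash-Williams' theorem [14]: a multigraph is a union of $t$ forests if every set of $v\ge1$ vertices spans at most $t(v-1)$ edges. Call a union of three edge-disjoint spanning trees *collapsible* if it can be reduced to a point by successively contracting triples of parallel edges. Each such triple has one edge from each tree.

LEMMA 5.2. *A tight pattern with each landmark in at most two views is ambiguous if it has a factor with at least three views.*

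PROOF. First let $H$ be irreducible with $n\ge3$, and delete its private landmarks. Then $\Gamma$ decomposes into spanning trees $T_1,\dots,T_t$. We claim that, for some decomposition, some three of the trees have a noncollapsible union.

Suppose not. Call edges $a\in T_r$ and $b\in T_s$, $r\ne s$, *mates* if exchanging them gives two spanning trees. Consider a collapse of three trees including $T_r$ and $T_s$. Edges in the same triple are mates. If $a$ is contracted before $b$, then $T_s-b+a$ contains a cycle, so they are not mates; the reverse order is symmetric.

Since any three trees have a collapse, mating partitions the edges into $n-1$ *bundles*, each with one edge from each tree. Exchanging mates in $T_r,T_s$ does not alter the bundles, because each union $T_r\cup T_s\cup T_u$ retains its collapse. Hence the edges of each bundle may be distributed among the trees arbitrarily.

By Remark 2.1, no bundle consists entirely of parallel edges. We may thus assign two nonparallel edges of every bundle to $T_1$ and $T_2$. A collapse of $T_1\cup T_2\cup T_3$ then has no first triple, which proves the claim.

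Regard the noncollapsible union as a tight pattern $H_3$ on the line. If $d(H_3)=1$, a minimal tight subfamily with at least two views would have a common landmark by Theorem 4.1. It would therefore consist of two views joined by three edges. Contracting it and repeating would give a collapse. Hence $d(H_3)\ge2$, and $H_3$ is ambiguous. Adding $m-1$ common landmarks gives an ambiguous tight pattern $\widetilde H$ in dimension $m$, by Proposition 3.1.

Represent the data for $H$ by positions $x_{ij}$ of landmark $i$ in view $j$. Reconstruction amounts to solving
$$g_jx_{ij}=g_lx_{il}\quad\text{for each edge }i=jl,\qquad g_1=\mathrm{id}. \tag{5.3}$$
There are $mt(n-1)$ equations and as many unknowns.

Take generic real data for $\widetilde H$ with two real solutions. Match its added landmarks with the remaining $m-1$ trees. In each view, place all the edges of such a tree at the position of the corresponding added landmark. Because these are spanning trees, (5.3) becomes the reconstruction system for $\widetilde H$, and so has two regular real solutions.

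Both solutions persist under small changes of all the $x_{ij}$. For generic data they give configurations in general position, since the other configurations produce a data set of smaller dimension. Thus $H$ is ambiguous.

For reducible $H$, use induction and (2.2). If $H/J$ has a factor with at least three views, it is ambiguous, and hence so is $H$. Otherwise its factors have degree one, so $\Phi_{H/J}$ is birational over $\mathbb R$. In that case $H|J$ is ambiguous, and two generic real solutions for it extend to two for $H$. □

PROOF OF THEOREM 5.2. The transformations $g_j,g_l$ at the ends of a contractible edge coincide, either because they agree on a frame or by Theorem 3.1 and Lemma 5.1. This proves the first assertion.

For the second, contract until no contractible edge remains. It suffices to show that the resulting pattern, which has at least two views, is ambiguous.

If some excess were positive, we could take a minimal subgraph having more than $t(v-1)$ edges on $v$ vertices. Deleting one of its edges would leave $t$ spanning trees, making that edge contractible. So all excesses are nonpositive.

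If the total excess is negative, the data map has positive-dimensional real fibers at generic shapes. Otherwise the pattern is tight. A minimal tight subfamily with at least two views is then a factor. It has at least three views, since there are no $t$ parallel edges, and Lemma 5.2 applies. □

## 6. Applications

EXAMPLE 6.1. Consider eight landmarks in the plane, with views
$$12378,\qquad14578,\qquad24678,\qquad35678.$$
Any two views share only three landmarks, so neither can be registered on the other. Nevertheless the pattern is tight and irreducible, with two common landmarks, and Corollary 4.1 gives degree one. The four axes describing the views are therefore birational coordinates on $P\Sigma_2^8$. This is an axial representation in $(\mathbb RP^2)^4$ without a common frame.

EXAMPLE 6.2. On the line, the views $1234$, $3456$, $1256$ form an irreducible pattern with no common landmark. Their cross-ratios are local coordinates at a generic shape, but they are ambiguous. Indeed, with $p_1=0$ and $p_2=\infty$, the substitution
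$$(p_3,p_4,p_5,p_6)\mapsto(1/p_4,\,1/p_3,\,1/p_6,\,1/p_5)$$
preserves all three cross-ratios and generically changes the shape.

The next result transfers inference from the views to the whole configuration. We use affine frame coordinates.

PROPOSITION 6.1. *Let $H$ be identifiable and let $\sigma$ be a generic real shape. Suppose estimators $\hat y_N$ of its data satisfy*
$$\sqrt N\,(\hat y_N-\Phi_H(\sigma))\to N(0,\Sigma)$$
*in distribution, with $\Sigma$ nonsingular. There is a real rational map $\Psi$, depending only on $H$ and the coordinates, such that $\hat\sigma_N=\Psi(\hat y_N)$ is a root-$N$ consistent, asymptotically normal estimator of $\sigma$. The residual $\sqrt N(\hat y_N-\Phi_H(\hat\sigma_N))$ has a centered normal limit of rank $m\,e([n])$.*

PROOF. The map $\Phi_H$ is birational onto its image. Extend its inverse to a rational map $\Psi$ of the data space, which is regular at $\Phi_H(\sigma)$ for generic $\sigma$. Since $d\Psi\,d\Phi_H=I$, the matrix $I-d\Phi_H\,d\Psi$ is a projection of rank $m\,e([n])$. The delta method gives the result. □

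When $e([n])>0$ and $\Sigma$ is consistently estimated, Studentizing independent components of the residual gives an asymptotic $\chi^2$ test, on $m\,e([n])$ degrees of freedom, that the views come from one scene.

## 7. Partial views in general shape analysis

For affine shape, generic rigidity is governed by the count (3.2) with $t=m+1$ [17]. Theorem 3.1 shows that the same count governs projective shape, with $t=m+2$. In both cases, then, the local theory depends only on the number of landmarks in a frame. The global theories differ. A rigid pattern determines a generic affine shape uniquely [8], whereas Example 6.2 shows that this fails for projective shape.

Two questions are left open. First, for $m\ge2$ we expect that an irreducible pattern of degree one must have at least $m$ common landmarks. We have proved this only for patterns with at least $m-1$ common landmarks and for pairwise matches. Second, for overdetermined patterns in which landmarks may occur in more than two views, Theorem 5.1 gives the best possible connectivity bound, but we have no necessary and sufficient condition for identifiability.
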